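# Max k-Uncut and Densest k-Subgraph: Equivalence without the Factor Two, and Sharp Approximation Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Max k-Uncut problem asks for a partition of an $n$-vertex graph with nonnegative edge weights into $k$ nonempty parts, maximizing the weight inside the parts. Zhang, Wu, Xu and Zhang showed that an $\alpha$-approximation for either Max k-Uncut or Densest k-Subgraph gives an $\alpha/2$-approximation for the other. We replace $\alpha/2$ by $\alpha/(1+\alpha)$ in one direction and by $(1-\epsilon)\alpha/(1+\alpha)$, for any fixed $\epsilon>0$, in the other. Both reductions keep the graph, although the second changes its weights.

For Max k-Uncut we also give a deterministic $(1-\frac{k-1}{n})$-approximation and a randomized $(2e-o(1))\rho\ln\frac1\rho$-approximation, where $\rho=1-k/n\to0$. Both run in polynomial time. Under the Small Set Expansion Hypothesis, the first is optimal to first order in $k/n$ for small constant $k/n$, and the constant $2e$ is optimal for small constant $\rho$. We obtain the same sharp constant for weighted Densest k-Subgraph.

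## 1 Introduction

Linked vertices of a large network often have similar attributes. This suggests grouping the vertices so that most links stay inside the groups. With this motivation, Zhang, Wu, Xu and Zhang [21] introduced the following problem.

**Definition 1. The Max k-Uncut Problem**

(Instance). *An undirected graph $G=(V,E)$, nonnegative edge weights $w$, and an integer $k$.*

(Goal). *Split $V$ into exactly $k$ nonempty parts so as to maximize the total weight of the edges whose ends lie in the same part.*

The main theorem of [21] is that this problem and Densest k-Subgraph have the same approximability up to a factor of 2. The two optimal values can indeed differ by a factor of 2, as they do on a matching. We show that the factor can nevertheless be avoided when transferring algorithms: the loss in $1/\alpha$ is essentially an additive 1.

**Notations and Terms.** We write $n=|V|$ and assume $2\le k\le n-1$. Weights are rational, and approximation ratios are at most 1. For $X\subseteq V$, let $w(X)$ be the weight of the edges inside $X$. A partition $\mathcal P$ has weight $w(\mathcal P)=\sum_{X\in\mathcal P}w(X)$ and *rank*
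$$\operatorname{rk}(\mathcal P)=\sum_{X\in\mathcal P}(|X|-1)=n-|\mathcal P|.$$
Let $U_k$ be the optimum of Max k-Uncut, and let $D_k=\max_{|X|=k}w(X)$. Completing a set by singletons shows that
$$D_{n-k+1}\le U_k. \tag{1}$$

### 1.1 Related Work

Besides the equivalence, [21] gives the ratios $(1-\frac kn)^2$ and $1-\frac{2(k-1)}n$ for Max k-Uncut. Zhang and Liu [20] later obtained $\frac12(1-\frac kn)$ by LP rounding. The complementary problem, Min k-Cut, can be approximated within a factor of 2 [18]. Manurangsi [11] showed that this factor is optimal under the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [15].

For Densest k-Subgraph, Bhaskara et al. [2] achieve the ratio $\Omega(n^{-1/4-\epsilon})$. Manurangsi [10] proved almost polynomial hardness under the Exponential Time Hypothesis. When $k=\mu n$, a ratio of about $\mu$ is classical [6]. The closest work to our sharp bounds is that of Ghoshal and Lee [7]. They achieve $\Omega(\mu\log\frac1\mu)$ in time $n^{\mathrm{poly}(1/\mu)}$ and show that this order is optimal under SSEH. Together with [21], their results determine the ratio for Max k-Uncut up to a constant factor when $1-k/n$ is a small constant.

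### 1.2 Our Results

Our main result concerns the following problem.

**Definition 2. The Densest k-Subgraph Problem**

(Instance). *An undirected graph $G=(V,E)$, nonnegative edge weights $w$, and an integer $k$.*

(Goal). *Choose a set $X$ of $k$ vertices maximizing $w(X)$.*

An $\alpha$-approximation for Densest k-Subgraph gives an $\frac{\alpha}{1+\alpha}$-approximation for Max k-Uncut (Theorem 3). Conversely, an $\alpha$-approximation for Max k-Uncut gives a $(1-O(k^{-1/2}))\frac{\alpha}{1+\alpha}$-approximation for Densest k-Subgraph (Theorem 4). As in [21], the graph is unchanged and the two size parameters add up to $n+1$, so $\alpha$ may depend on $n$ and $k$. When $\alpha\to0$, leading constants are therefore preserved. The converse is the harder direction. It calls the given algorithm repeatedly, setting aside weight found in small parts, and keeps the weight set aside in a form on which Densest k-Subgraph can be solved almost exactly.

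We also give two algorithms. The first approximates Densest k-Subgraph within
$$(2e-o(1))\,\mu\ln(1/\mu),\qquad \mu=k/n\to0,$$
in expectation (Theorem 1). Its running time is a fixed polynomial, even if $\mu$ decreases with $n$. Our reduction carries this ratio over to Max k-Uncut, with $1-k/n$ in place of $\mu$ (Corollary 1). The second algorithm approximates Max k-Uncut within $1-\frac{k-1}n$ (Theorem 2). For every $k$, this exceeds the three explicit ratios of [20, 21] quoted above.

Finally, under SSEH, neither the constant $2e$ nor the coefficient of $k/n$ in the second ratio can be improved (Theorem 5). We do not improve the exponent $1/4$ of [2], whose algorithm remains preferable when $\mu$ is polynomially smaller than $n^{-1/4}$.

## 2 Approximation Algorithms

### 2.1 A Randomized Algorithm

In this section the problem is Densest k-Subgraph. Put $\mu=k/n$ and $L=\ln(1/\mu)$. We assume that $\mu$ is below a sufficiently small absolute constant. Asymptotic notation refers to $\mu\to0$ and is uniform over all instances and vertices. If $k\le L$, any solution containing a heaviest edge has ratio at least $L^{-2}\ge2e\mu L$. So we assume $k>L$.

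We use the following standard relaxation, in which $x_i$ denotes $y_{ii}$:
$$\max\sum_{ij\in E}w_{ij}y_{ij}\quad\text{s.t.}\quad (y_{ij})\succeq0,\quad y_{ij}\ge0,\quad x_i\le1,\quad \sum_i x_i\le k,\quad \sum_jy_{ij}\le kx_i. \tag{2}$$
Its value is at least $D_k$. As usual, we suppress the arbitrarily small numerical errors in solving it and in sampling Gaussians.

Gaussian rounding is a known way to gain a logarithmic factor [3, 8]. To obtain the exact constant, we rescale the marginals and thin the chosen set by independent coins. The thinning controls the size of the set without any hierarchy of relaxations. Let $\varphi$ be the standard normal density and $\Psi(a)=\int_a^\infty\varphi$.

**Algorithm 2.1.** (Algorithm $\mathcal R$ for Densest k-Subgraph)

1. Solve (2). Put $p_i=\sqrt{\mu x_i}+(x_i+\mu)/L$ and $\theta=L^{-10}$. Call $i$ *typical* if $\mu L^{-6}\le x_i\le\mu L^6$.
2. For the typical vertices, sample jointly Gaussian standard variables $g_i$ with correlations $t_{ij}=y_{ij}/\sqrt{x_ix_j}$. Define $a_i$ by $\theta\Psi(a_i)=p_i$.
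3. Using independent coins, put each typical $i$ with $g_i\ge a_i$ into $S$ with probability $\theta$, and each atypical $i$ into $S$ with probability $p_i$.
4. If $|S|>k$, return a uniformly random $k$-subset of $S$. Otherwise pad $S$ to $k$ vertices and return it.

We have $p_i<1$ and $\Pr[i\in S]=p_i$. By Cauchy–Schwarz,
$$\bar p:=\sum_ip_i\le(1+2/L)k. \tag{3}$$
A typical vertex has $\mu/L\le p_i\le\mu L^6$. Hence $\Psi(a_i)\ge\mu$ and $a_i=(1+o(1))\sqrt{2L}$.

We use Slepian's inequality [19]: for jointly Gaussian standard variables, the probability that all of them exceed given thresholds does not decrease when correlations increase.

**Lemma 1.** *For distinct $i,j$, we have $\Pr[i,j\in S]\ge(2e-o(1))\mu L\,y_{ij}$.*

*Proof.* If $i$ is atypical, then $p_i\ge L^2\sqrt{\mu x_i}$. The probability is then $p_ip_j\ge L^2\mu\sqrt{x_ix_j}\ge L^2\mu y_{ij}$, which suffices. The same holds if $j$ is atypical.

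Suppose that both are typical. By Slepian's inequality we may lower their correlation to $c=\min\{t_{ij},(\ln L)/L\}$. Write $g_j=cg_i+\sqrt{1-c^2}\,\xi$, where $\xi$ is an independent standard Gaussian, and put $h=c(a_i-ca_j)\ge0$. Then
$$\frac{a_j-ca_i}{\sqrt{1-c^2}}\le(a_j-ca_i)(1+c^2)\le a_j-h.$$
Thus $g_i\ge a_i$ and $\xi\ge a_j-h$ together imply $g_j\ge a_j$. Moreover,
$$\Psi(a_j-h)=\int_{a_j}^\infty\varphi(x)e^{xh-h^2/2}\,dx\ge\Psi(a_j)e^{a_jh-h^2/2}\ge\Psi(a_j)e^{2\kappa Lc}$$
for some $\kappa=1-o(1)$ depending only on $\mu$. So $\Pr[i,j\in S]\ge p_ip_je^{2\kappa Lc}$.

If $c=t_{ij}$, the inequality $e^z\ge ez$ gives $e^{2\kappa Lc}\ge2e\kappa Lt_{ij}$. Otherwise $e^{2\kappa Lc}=L^{2\kappa}\ge2eL\ge 2eLt_{ij}$. In both cases the lemma follows from $p_ip_jt_{ij}\ge\mu y_{ij}$. □

**Lemma 2.** *For every set $I$ of at most three vertices,*
$$\sum_{l\notin I}\Pr[l\in S\mid I\subseteq S]=\bar p\pm o(k).$$

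*Proof.* By Slepian's inequality the term of $l$ is at least $p_l$. Thus the sum is at least $\bar p-3=\bar p-o(k)$.

For the upper bound, let $J$ be the set of typical vertices of $I$. Let $\mathcal E$ be the event that $g_i\ge a_i$ for all $i\in J$. Slepian's inequality gives $\Pr[\mathcal E]\ge\mu^3$. An atypical $l$ contributes exactly $p_l$, and a typical $l$ contributes $\theta\Pr[g_l\ge a_l\mid\mathcal E]$.

Call a typical $l$ *close* if $t_{il}>L^{-3}$ for some $i\in J$. In that case $y_{il}\ge L^{-3}\sqrt{x_ix_l}\ge L^{-9}x_i$. By the last constraint of (2), there are at most $3kL^9$ close vertices. Together they contribute at most $3kL^9\theta=3k/L$.

Now let $l$ be typical and not close. Put $Z=\sum_{i\in J}g_i$. Replace $g_l$ by $L^{-3}Z+b\xi$, where $\xi$ is an independent standard Gaussian and $b\in(0,1]$ makes the variance 1. The new variable has correlation at least $L^{-3}\ge t_{il}$ with each $g_i$, $i\in J$. Slepian's inequality gives
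$$\Pr[g_l\ge a_l\mid\mathcal E]\le\frac{\Pr[Z>L]}{\Pr[\mathcal E]}+\Psi(a_l-L^{-2}).$$
The first term is at most $e^{-L^2/18}\mu^{-3}=o(\mu)$. The second is $(1+o(1))\Psi(a_l)$, because the derivative of $\ln\Psi$ is $O(\sqrt L)$ in absolute value near $a_l$. So $l$ contributes at most $(1+o(1))p_l$. Summing and using (3) completes the proof. □

**Theorem 1.** *Algorithm $\mathcal R$ runs in polynomial time and approximates Densest k-Subgraph in expectation within $(2e-o(1))\mu\ln(1/\mu)$, where $\mu=k/n\to0$.*

*Proof.* Fix an edge $ij$, condition on $i,j\in S$, and let $N=|S|-2$. Lemma 2 gives $\mathrm E[N]=\bar p\pm o(k)$. Applying it also to the sets $\{i,j,l\}$ gives $\mathrm E[N(N-1)]\le(\bar p+o(k))^2$. Hence $\mathrm{Var}[N]=o(k^2)$.

By (3) and Chebyshev's inequality, $|S|\le(1+o(1))k$ with conditional probability $1-o(1)$. Step 4 therefore keeps both $i$ and $j$ with conditional probability $1-o(1)$. By Lemma 1, the expected weight of the output is at least $(2e-o(1))\mu L\sum_{ij\in E} w_{ij}y_{ij}$. □

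### 2.2 A Greedy Algorithm

We return to Max k-Uncut. The following trimming rule is folklore.

**Lemma 3.** *Given a set $X$ of $m$ vertices and $2\le h\le m$, one can find in polynomial time an $h$-subset of weight at least $\frac{h(h-1)}{m(m-1)}w(X)$.*

*Proof.* Repeatedly delete a vertex of least weighted degree in the current set. At size $i$, this keeps at least a fraction $1-2/i$ of the weight. Multiply these fractions. □

We apply this rule within the *principal sequence of partitions* [5, 13]. This is a polynomial-time computable sequence $\mathcal P_0,\dots,\mathcal P_p$ of increasingly coarse partitions, running from the singletons to $\{V\}$. For each $i\ge1$ there is $\lambda_i\ge0$ such that both $\mathcal P_{i-1}$ and $\mathcal P_i$ maximize $w(\mathcal P)-\lambda_i\operatorname{rk}(\mathcal P)$ over all partitions. Interpolating in this sequence is a known method for Min k-Cut [1, 4, 17]. Here we analyze it for the uncut weight.

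**Algorithm 2.2.** (Algorithm $\mathcal G$ for Max k-Uncut)

1. Put $r=n-k$ and find $i$ with $\operatorname{rk}(\mathcal P_{i-1})\le r<\operatorname{rk}(\mathcal P_i)$. Group the parts of $\mathcal P_{i-1}$ by the part of $\mathcal P_i$ containing them.
2. Merge the groups, each into a single part, one at a time. Stop before the first merge that would make the rank exceed $r$. Let $\mathcal P'$ be the current partition and $r-d$ its rank.
3. If $d>0$, view the parts of the next group as vertices, choose $d+1$ of them by Lemma 3, and merge them.

**Theorem 2.** *Algorithm $\mathcal G$ is a polynomial-time $(1-\frac{k-1}n)$-approximation algorithm for Max k-Uncut.*

*Proof.* Let $\lambda=\lambda_i$. Merging a group changes $w(\mathcal P)-\lambda\operatorname{rk}(\mathcal P)$ by an amount independent of the other merges. These amounts are nonpositive and sum to zero, so each is zero. Hence $\mathcal P'$ is also a maximizer.

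Put $B=w(\mathcal P')+\lambda d$. Comparing $\mathcal P'$ with an optimal $k$-partition gives $B\ge U_k$. Comparing it with the singletons gives $B\ge\lambda r$.

Suppose that the next group has $m$ parts. Then $d+1<m\le|\mathcal P'|=k+d$, and the weight between these parts is $\lambda(m-1)$. Step 3 gains at least $\lambda d(d+1)/(k+d)$. Since $d\le r$, the output has weight at least
$$B-\lambda(k-1)\frac d{k+d}\ \ge\ B-\lambda(k-1)\frac rn\ \ge\ \Big(1-\frac{k-1}n\Big)B.\qquad\square$$

### 2.3 Reductions to and from Densest k-Subgraph

The first reduction rests on an additive comparison of the two optima.

**Lemma 4.** *Let $T$ be the total weight of the $n-k$ heaviest edges, or of all edges if there are fewer. Then $U_k\le D_{n-k}+T$, and a $k$-partition of weight at least $T$ can be found in polynomial time.*

*Proof.* Delete one vertex from every part of an optimal partition. Exactly $n-k$ vertices remain, and at most $\sum_X(|X|-1)=n-k$ uncut edges are lost. This proves the inequality. The $n-k$ heaviest edges form a graph on $V$ with at least $k$ components. Merge components until exactly $k$ remain. □

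**Algorithm 2.3.** (Algorithm $\mathcal T$ for Max k-Uncut)

1. Run the given algorithm for Densest $(n-k+1)$-Subgraph and complete its output by singletons.
2. Return the heavier of this partition and the partition of Lemma 4.

**Theorem 3.** *If step 1 has ratio $\alpha$, then Algorithm $\mathcal T$ has ratio $\alpha/(1+\alpha)$. The same holds for expected ratios.*

*Proof.* Let $M$ be the (expected) weight of the output. Then $M\ge\alpha D_{n-k+1}\ge\alpha D_{n-k}$ and $M\ge T$. Lemma 4 gives $U_k\le(1/\alpha+1)M$. □

**Corollary 1.** *Max k-Uncut has a randomized polynomial-time algorithm with expected ratio $(2e-o(1))\rho\ln(1/\rho)$, where $\rho=1-k/n\to0$.*

*Proof.* Combine Theorems 1 and 3 with $\mu=(n-k+1)/n\in[\rho,2\rho]$. The function $x\ln(1/x)$ is increasing near zero and tends to zero there. □

We now prove the converse. Let $(G,w,k)$ be an instance of Densest k-Subgraph. For the rest of this section put
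$$r=k-1,\qquad s=\lceil\sqrt k\rceil.$$
The given algorithm returns partitions of rank $r$. A part $X$ uses $|X|-1$ units of rank but $|X|$ vertices, and this difference matters only for small parts. We will replace the small parts by overlapping sets collected from earlier calls.

A *family* $\mathcal F$ is a multiset of subsets of $V$, each of size between 2 and $s$. Let $V(\mathcal F)$ be their union, and let $\sigma(\mathcal F)=\sum_{C\in\mathcal F}(|C|-1)$. The *components* of $\mathcal F$ are those of the hypergraph $(V,\mathcal F)$, including isolated vertices. For a component $K$, let $\sigma(K)$ be the same sum over the members inside $K$. Connectivity gives $\sigma(K)\ge|K|-1$. Call $K$ a *tree* if equality holds, and *cyclic* otherwise.

The *standard order* of $\mathcal F$ lists the cyclic components first and then the trees by nonincreasing size. Inside a component, the members are listed so that each one after the first meets an earlier one. Ties are broken in any fixed way.

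Call $\mathcal F$ *full* if the $\sigma$-values of its cyclic components and of one largest tree, if there is a tree, sum to at least $r$. Adding a member preserves fullness. Indeed, each cyclic component stays inside a cyclic component, and the largest tree ends up inside a cyclic component or a tree at least as large.

**Lemma 5.** *Let $\mathcal F$ be a family in standard order.*

*(i) If $\mathcal F$ is full and $0\le j\le r$, then some prefix $\mathcal A$ has $\sigma(\mathcal A)\ge j$ and $|V(\mathcal A)|\le j+s$.*

*(ii) If $\mathcal F$ is not full, then it has fewer than $2n$ members. Moreover, there is a prefix $\mathcal A$ with $|V(\mathcal A)|\le k+s$ such that every $k$-set $S$ satisfies*
$$f(S):=\sum_{C\in\mathcal F}\max\{|C\cap S|-1,0\}\le\min\{\sigma(\mathcal A),2k\}.$$

*Proof.* (i) Take the shortest prefix with $\sigma(\mathcal A)\ge j$. By fullness it consists of whole cyclic components and at most one further connected subfamily. So $|V(\mathcal A)|\le\sigma(\mathcal A)+1\le j+s$.

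(ii) The cyclic components have total $\sigma$-value below $r$, and the trees have total $\sigma$-value below $n$. This bounds the number of members.

Let $Z$ be the union of the cyclic components, and let $x=\sum_{K\text{ cyclic}}(\sigma(K)-|K|)$. Both $|Z|$ and $x$ are below $r$. Let $a\ge1$ be the least number such that $Z$ and the first $a$ trees together have at least $k$ vertices.

A nonempty subset $Y$ of a component $K$ can be grown to $K$ by repeatedly adding a vertex that shares a member with the current set. Each addition raises $f$ by at least 1, and $f(K)=\sigma(K)$. Therefore $f(Y)\le|Y|+\sigma(K)-|K|$. Every $k$-set $S$ meets at least $a$ trees, so summing over components gives
$$f(S)\le k+x-a\le2k.$$

The prefix ending just before the $a$-th tree has $\sigma$-value at most $k+x-a$. The prefix ending with that tree has $\sigma$-value at least $k+x-a$. Extend the former, one member at a time, until its $\sigma$-value is at least $k+x-a$, and call the result $\mathcal A$. Then $\sigma(\mathcal A)\le k+x-a+s$, and $|V(\mathcal A)|\le\sigma(\mathcal A)-x+a\le k+s$. □

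A *piece of level* $\ell$ is a set $C$ with $2\le|C|\le s$, together with nonnegative integer weights $u_C$ on the edges inside $C$, such that
$$u_C(C)=\ell(|C|-1),\qquad u_C(Y)\le\ell(|Y|-1)\quad\text{for all }\emptyset\ne Y\subseteq C. \tag{4}$$

**Lemma 6.** *Let $v$ be nonnegative integer edge weights and let $\ell\ge1$ be an integer. Given $X$ with $2\le|X|\le s$ and $v(X)\ge\ell(|X|-1)$, one can find in polynomial time a piece of level $\ell$ with $u_C\le v$ on every edge.*

*Proof.* Call $Y$ heavy if $|Y|\ge2$ and $v(Y)\ge\ell(|Y|-1)$. We can test whether a set has a heavy subset: for each pair of its vertices, maximize the supermodular function $v(Y)-\ell|Y|$ over the subsets containing that pair. This takes polynomial time.

Delete vertices from $X$ as long as a heavy subset remains. The result $C$ is heavy and has no heavy proper subset. Lower the weights inside $C$, keeping them nonnegative integers, until their sum is $\ell(|C|-1)$. □

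The algorithm keeps a queue $\mathcal Q$ of pieces, which we also regard as a family. Let $\mathcal Q^-$ denote the queue without its oldest piece. We may assume that some weight is positive.

**Algorithm 2.4.** (Algorithm $\mathcal C$ for Densest k-Subgraph)

1. Scale the weights so that the largest is $k^3$, and round them down. From now on $w$ denotes these weights.
2. Take a sequence of $k$ distinct vertices. Initialize $\mathcal Q$ with its $r$ consecutive pairs, each a piece of level 0.
3. Let $\lambda$ be the level of the oldest piece, and let $v=w-\sum_{C\in\mathcal Q}u_C$. Run the given algorithm for Max $(n-k+1)$-Uncut on $(G,v)$, obtaining $\mathcal P$.
4. If some $X\in\mathcal P$ has $2\le|X|\le s$ and $v(X)\ge(\lambda+1)(|X|-1)$, do the following. Append a piece of level $\lambda+1$ given by Lemma 6. While $\mathcal Q^-$ is full, discard the oldest piece. Go to step 3.
5. Otherwise, let $B$ be the union of the parts of $\mathcal P$ with more than $s$ vertices. The candidates are the pair of ends of a heaviest edge, and the sets $V(\mathcal A)$ and $B\cup V(\mathcal A)$ for all prefixes $\mathcal A$ of the standard orders of $\mathcal Q$ and $\mathcal Q^-$.
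6. Among the candidates with at most $k+2s$ vertices, choose one maximizing $w$. Bring it to size $k$ by padding or by Lemma 3, and return it.

**Theorem 4.** *Suppose that every call in step 3 returns an $\alpha$-approximate partition. Then Algorithm $\mathcal C$ makes polynomially many calls, takes polynomial additional time, and has ratio*
$$\big(1-O(k^{-1/2})\big)\frac{\alpha}{1+\alpha},$$
*with an absolute implied constant. Consequently, for every fixed $\epsilon>0$, the ratio $(1-\epsilon)\alpha/(1+\alpha)$ is achievable by a polynomial-time reduction for all $k$.*

*Proof.* Whenever step 3 is reached, the following hold by induction:

- $v\ge0$;
- $\mathcal Q$ is full and $\mathcal Q^-$ is not;
- the levels are nondecreasing from oldest to newest and lie in $\{\lambda,\lambda+1\}$.

By Lemma 5(ii), the queue then has at most $2n$ pieces. So $\lambda$, which never decreases, increases at least once in every $2n$ rounds. A piece can be appended only if $\lambda+1\le sk^3$. Hence there are $O(nk^4)$ rounds.

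Consider the final round. Let $M\ge k^3$ be the weight of the chosen candidate, and let $S$ be an optimal $k$-set for $w$. By (4), every subfamily $\mathcal A$ of $\mathcal Q$ satisfies
$$w(V(\mathcal A))\ge\lambda\sigma(\mathcal A),\qquad w(B\cup V(\mathcal A))\ge v(B)+\lambda\sigma(\mathcal A). \tag{5}$$
In particular, Lemma 5(i) with $j=r$ gives $M\ge\lambda r$.

We first bound $v(S)$. Let $j$ be the sum of $|X|-1$ over the parts of $\mathcal P$ with at most $s$ vertices. Since the test in step 4 failed, $v(\mathcal P)\le v(B)+(\lambda+1)j$. There are at most $r/s\le s$ larger parts, so $|B|\le r-j+s$. Take the prefix $\mathcal A$ of $\mathcal Q$ given by Lemma 5(i) for this $j$. Then $B\cup V(\mathcal A)$ has at most $r+2s$ vertices, and (5) gives $M\ge v(\mathcal P)-j$. Using (1) for the weights $v$, we get
$$v(S)\le v(\mathcal P)/\alpha\le(M+k)/\alpha. \tag{6}$$

Next we bound the weight of $S$ held in the queue. Let $f$ and $\mathcal A'$ be the function and the prefix given by Lemma 5(ii) for $\mathcal Q^-$. By (5), $\lambda f(S)\le\lambda\sigma(\mathcal A')\le M$. Also $f(S)\le2k$, and the oldest piece has weight at most $(\lambda+1)s$. So (4) gives
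$$w(S)-v(S)\le(\lambda+1)(f(S)+s)\le M+3k+sM/r. \tag{7}$$

Adding (6) and (7) and using $M\ge k^3$, we obtain
$$w(S)\le\Big(\frac1\alpha+1\Big)\Big(1+\frac3{k^2}+\frac sr\Big)M.$$
Step 6 keeps a fraction $1-O(s/k)$ of $M$. Rounding in step 1 lowers the scaled optimum, which is at least $k^3$, by less than $k^2$. This proves the ratio. For the last assertion, solve the instances with $k=O(\epsilon^{-2})$ by enumeration. □

## 3 Approximation Hardness

### 3.1 A Gap from Small Set Expansion

Let $H$ be a regular graph on a vertex set $\Omega$. Write $H(X,Y)$ for the probability that a random oriented edge goes from $X$ to $Y$. The *measure* of $X$ is $|X|/|\Omega|$. SSEH [15] asserts that for every $\eta>0$ there is $\delta>0$ for which the following cases are NP-hard to distinguish.

- YES: some $S$ of measure $\delta$ has $H(S,S)\ge(1-\eta)\delta$.
- NO: every $S$ of measure $\delta$ has $H(S,S)\le\eta\delta$.

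We may assume that $\delta|\Omega|$ is an integer that is at least 2. A random set of measure $\delta$ then has expected value $H(S,S)\ge\delta^2/2$, so we may also assume $\delta\le2\eta$.

We recall some facts about functions $g:[q]^m\to[0,1]$ under the uniform measure; see [14]. Call $z,z'\in[q]^m$ *$t$-correlated* if $z$ is uniform and, independently for each $i$, the symbol $z'_i$ copies $z_i$ with probability $t$ and is otherwise uniform. Put $\mathrm{Stab}_t(g)=\mathrm E[g(z)g(z')]$. For the Efron–Stein decomposition $g=\sum_Ig^{=I}$, put
$$\mathrm{Inf}^{\le d}_i(g)=\sum_{I\ni i,\ |I|\le d}\|g^{=I}\|_2^2.$$
These influences are convex in $g$, lie in $[0,1]$, and sum to at most $d$.

The Majority Is Stablest theorem [12, Theorem 4.4] bounds the stability of a low-influence function by that of a Gaussian half-space of the same mean $x$. Gaussian hypercontractivity bounds the latter by $x^{2/(1+t)}$. Thus, for all $q\ge2$, $t\in(0,1)$ and $\gamma>0$, there are $d$ and $\tau>0$, independent of $m$, such that
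$$\max_i\mathrm{Inf}_i^{\le d}(g)\le\tau\quad\Longrightarrow\quad\mathrm{Stab}_t(g)\le(\mathrm E g)^{2/(1+t)}+\gamma. \tag{8}$$

The next reduction is a variant of the one of Raghavendra, Steurer and Tulsiani [16], whose framework is also used in [7]. The use of noise to control influences comes from [15]. We need a version that loses no constant factor in either case, so we give the whole proof. For a distribution $W$ on $V\times V$, write $W(X)$ for the probability of $X\times X$.

**Lemma 7.** *Assume SSEH and fix rationals $\mu,t,\gamma\in(0,1)$. Consider symmetric distributions $W$ on $V\times V$ with uniform marginals, in which $\mu|V|$ is an integer and each pair has probability at most $\gamma/|V|$. The following cases are NP-hard to distinguish.*

- *YES: some $X$ of size $\mu|V|$ has $W(X)\ge t\mu-\mu^2$.*
- *NO: every $X$ of size $\mu|V|$ has $W(X)\le\mu^{2/(1+t)}+4\gamma$.*

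*Proof.* Put $\beta=\mu/20$ and $q=\lceil\gamma^{-2}\rceil$. Choose an integer $N\ge1/\gamma$ with $\mu N$ integral. Take $d,\tau$ from (8), and put $C=2d/(\beta\mu q)$ and $c=\lceil18C/\tau\rceil$. Choose $\eta>0$ so small that
$$2\eta\le\beta\mu,\qquad 4C\eta\le\tau,\qquad 4qc^2\eta\le\gamma\tau.$$
Let $H$ be an instance of Small Set Expansion with parameters $\eta$ and $\delta\le2\eta$. Put $m=\lfloor\mu q/\delta\rfloor\ge\mu q/(2\delta)$ and $V=(\Omega\times[q])^m\times[N]$.

Given $A\in\Omega^m$ and $z\in[q]^m$, generate a vertex of $V$ as follows.

(a) Independently for each $i$, let $B_i$ be uniform in $\Omega$ with probability $\beta$, and a random neighbor of $A_i$ otherwise.

(b) For each $i$ with $z_i\ne1$, replace $B_i$ by a fresh uniform element.

(c) Randomly permute the $m$ pairs $(B_i,z_i)$ and append a uniform label from $[N]$.

To sample from $W$, choose a uniform $A$ and a $t$-correlated pair $z,z'$. Then generate two vertices independently from $(A,z)$ and $(A,z')$. This distribution is symmetric and has uniform marginals. The label bounds each pair probability by $1/(N|V|)$. All parameters are constants, so $W$ can be computed in polynomial time.

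*The YES case.* Let $S$ be the promised set. Let $X$ consist of the vertices having a coordinate in $S\times\{1\}$. Its measure is at most $m\delta/q\le\mu$.

By Cauchy–Schwarz, two independent neighbors of a uniform element of $\Omega$ both lie in $S$ with probability at least $(1-\eta)^2\delta$. So, before permuting, each coordinate independently lies in $S\times\{1\}$ at both ends with probability at least $p=(t\delta/q)(1-\beta)^4$. We have
$$\mu\ge mp\ge t\mu(1-\beta)^5\ge t\mu-\mu^2/4.$$
Therefore $W(X)\ge1-(1-p)^m\ge mp-(mp)^2/2\ge t\mu-\mu^2$. Pad $X$ to measure $\mu$.

*The NO case.* Fix $X$ of measure $\mu$. Let $F_B(z)$ be the probability that steps (b) and (c) take $(B,z)$ into $X$. Let $g_A=\mathrm E[F_B\mid A]$, with $B$ drawn by step (a). Then
$$W(X)=\mathrm E_A\,\mathrm{Stab}_t(g_A).$$

We first show that the means $M(A)=\mathrm E_z\,g_A(z)$ are concentrated. Their average is $\mu$. For a function $\psi$ on $\Omega\times[q]$, let $(R\psi)(a)$ be its expectation on one coordinate after steps (a) and (b), starting from $a$ and a uniform symbol. Then $R\psi$ is a constant plus $1/q$ times the average of $\psi(\cdot,1)$ under step (a). Hence
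$$\mathrm{Var}(R\psi)\le q^{-2}\,\mathrm E_b\,\psi(b,1)^2\le q^{-1}\,\mathrm E\,\psi^2.$$
So $R$ preserves constants and means, and has norm at most $q^{-1/2}$ on mean-zero functions. By the Efron–Stein decomposition, the same is true of $R^{\otimes m}$. The function $M$ is the image under $R^{\otimes m}$ of a $[0,1]$-valued function, namely the probability that step (c) lands in $X$. Thus
$$\mathrm E|M(A)-\mu|\le q^{-1/2}\le\gamma. \tag{9}$$

Next we bound the influences. Fix $i$ and all coordinates of $A$ except $A_i$. Let $h(b)$ be the expectation of $\mathrm{Inf}_i^{\le d}(F_B)$ when $B_i=b$ and the other coordinates of $B$ are drawn by step (a).

Take $b$ uniform. Condition on the set $J$ of other coordinates made uniform in step (a), and on the coordinates of $B$ outside $J\cup\{i\}$. The coordinates in $J\cup\{i\}$ are independent and uniform. Also, $F_B(z)$ is unchanged when $B$ and $z$ are permuted together. These $|J|+1$ coordinates therefore have equal expected influences, and so
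$$\mathrm E_b\,h(b)\le\mathrm E\frac d{|J|+1}\le\frac d{\beta m}\le C\delta\le\tau/2.$$

Let $(Hh)(a)$ be the average of $h$ over the neighbors of $a$. By convexity, $\mathrm{Inf}_i^{\le d}(g_A)\le(Hh)(A_i)+\tau/2$. This influence can therefore exceed $\tau$ only if $A_i$ lies in $Y=\{a:(Hh)(a)\ge\tau/2\}$.

Put $Z=\{b:h(b)\ge\tau/4\}$. By Markov's inequality, $Y\cup Z$ has measure at most $6C\delta/\tau$. Since $\lfloor\delta|\Omega|/2\rfloor\ge\delta|\Omega|/3$, it splits into at most $c$ blocks of measure at most $\delta/2$. Any two blocks lie in a common set of measure $\delta$, so $H(Y,Z)\le c^2\eta\delta$. On the other hand, every element of $Y$ has at least a fraction $\tau/4$ of its neighbors in $Z$. Hence $Y$ has measure at most $4c^2\eta\delta/\tau$.

By a union bound over $i$, the probability that $g_A$ violates the hypothesis of (8) is at most $4mc^2\eta\delta/\tau\le\gamma$. The function $x^{2/(1+t)}$ is 2-Lipschitz on $[0,1]$. So (8) and (9) give
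$$W(X)\le\mathrm E\big[M(A)^{2/(1+t)}\big]+2\gamma\le\mu^{2/(1+t)}+4\gamma.\qquad\square$$

### 3.2 Sharp Hardness Factors

We apply Lemma 7 once with $t$ near 0 and once with $t$ near 1. Taking $t$ of order $1/\log(1/\mu)$ follows [7, 9].

**Theorem 5.** *Assume SSEH. For every $\epsilon>0$ and every sufficiently small fixed rational $\mu>0$, the following tasks are NP-hard on weighted graphs:*

*(i) approximating Max k-Uncut with $k=(1-\mu)n$, or Densest k-Subgraph with $k=\mu n$, within $(2e+\epsilon)\mu\ln(1/\mu)$;*

*(ii) approximating Max k-Uncut with $k=\mu n$ within $1-(1-\epsilon)\mu$.*

*Proof.* Put $L=\ln(1/\mu)$ and $\gamma=\mu^3$. Asymptotic notation refers to $\mu\to0$. Given $W$ from Lemma 7, assign the weight $W(u,v)+W(v,u)$ to each pair of distinct vertices $u,v$. The diagonal has probability at most $\gamma$, so $W(X)-\gamma\le w(X)\le W(X)$. Any $n$ edges have total weight at most $2\gamma$. By (1) and Lemma 4,
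$$D_{n-k}\le U_k\le D_{n-k}+2\gamma. \tag{10}$$

(i) Choose a rational $t=(1+o(1))/(2L)$. In the YES case, $D_{\mu n}\ge(1-o(1))\mu/(2L)$. In the NO case,
$$D_{\mu n}\le\mu^2e^{2tL}+4\gamma=(e+o(1))\mu^2.$$
The ratio of these bounds is $(2e+o(1))\mu L$. By (10), the same gap holds for $U_{(1-\mu)n}$.

(ii) Choose a rational $t=1-(1+o(1))L^{-1/2}$. Then $\mu^{2/(1+t)}\le\mu e^{-(1-t)L/2}=o(\mu)$. Since the marginals are uniform, every $X$ of measure $\mu$ satisfies $W(V\setminus X)=1-2\mu+W(X)$. By (10), $U_{\mu n}\ge1-\mu-o(\mu)$ in the YES case, and $U_{\mu n}\le1-2\mu+o(\mu)$ in the NO case. The ratio of these bounds is $1-\mu+o(\mu)$. □

Part (i) matches Theorem 1 and Corollary 1, and part (ii) matches Theorem 2 to first order.

## References

1. Barahona, F.: On the k-cut problem. Oper. Res. Lett. 26 (2000)
2. Bhaskara, A., Charikar, M., Chlamtáč, E., Feige, U., Vijayaraghavan, A.: Detecting high log-densities: an $O(n^{1/4})$ approximation for densest k-subgraph. In: STOC (2010)
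3. Charikar, M., Makarychev, K., Makarychev, Y.: Near-optimal algorithms for unique games. In: STOC (2006)
4. Chekuri, C., Quanrud, K., Xu, C.: LP relaxation and tree packing for minimum k-cut. SIAM J. Discrete Math. 34 (2020)
5. Cunningham, W.H.: Optimal attack and reinforcement of a network. J. ACM 32 (1985)
6. Feige, U., Langberg, M.: Approximation algorithms for maximization problems arising in graph partitioning. J. Algorithms 41 (2001)
7. Ghoshal, S., Lee, E.: A characterization of approximability for biased CSPs. In: STOC (2022). arXiv:2201.04617
8. Kindler, G., Kolla, A., Trevisan, L.: Approximation of non-boolean 2CSP. In: SODA (2016)
9. Khot, S., Kindler, G., Mossel, E., O'Donnell, R.: Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J. Comput. 37 (2007)
10. Manurangsi, P.: Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph. In: STOC (2017)
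11. Manurangsi, P.: Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the small set expansion hypothesis. Algorithms 11 (2018)
12. Mossel, E., O'Donnell, R., Oleszkiewicz, K.: Noise stability of functions with low influences: invariance and optimality. Ann. Math. 171 (2010)
13. Narayanan, H.: The principal lattice of partitions of a submodular function. Linear Algebra Appl. 144 (1991)
14. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
15. Raghavendra, P., Steurer, D.: Graph expansion and the unique games conjecture. In: STOC (2010)
16. Raghavendra, P., Steurer, D., Tulsiani, M.: Reductions between expansion problems. In: CCC (2012). arXiv:1011.2586
17. Ravi, R., Sinha, A.: Approximating k-cuts using network strength as a Lagrangean relaxation. Eur. J. Oper. Res. 186 (2008)
18. Saran, H., Vazirani, V.: Finding k-cuts within twice the optimal. SIAM J. Comput. 24 (1995)
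19. Slepian, D.: The one-sided barrier problem for Gaussian noise. Bell Syst. Tech. J. 41 (1962)
20. Zhang, P., Liu, Z.: Approximating Max k-Uncut via LP-rounding plus greed, with applications to Densest k-Subgraph. Theoret. Comput. Sci. 849 (2021)
21. Zhang, P., Wu, C., Xu, D., Zhang, X.: Approximation and hardness results for the Max k-Uncut problem. In: COCOA 2016, LNCS 10043, pp. 49–61 (2016)
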